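# THE MEMORY NEEDED FOR LINEAR REGRESSION WITH INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators for current status linear regression that read the sample once and keep $m$ bits between observations. The dimension is fixed, the error distribution is unknown, and the censoring time has an unknown conditional density which is Hölder of order $\alpha$. Under boundedness and nondegeneracy conditions, and for $m\ge C\log^4n$, the minimax rate is $n^{-1/2}+(nm)^{-(1+\alpha)/3}$, up to logarithmic factors in the second term. Thus root-$n$ estimation with polylogarithmic memory is possible if and only if $\alpha\ge1/2$. For $\alpha<1/2$ it takes $n^{(1-2\alpha)/(2+2\alpha)}$ bits, up to logarithmic factors.

*Key words and phrases.* Current status data, recursive estimation, memory, minimax lower bound, $U$-statistics.

## 1. Introduction

Suppose that responses are generated by

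$$Y_i=\beta^\top Z_i+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

with $\beta\in\mathbb R^p$, and that each response is only compared with a censoring time $T_i$. The data are the i.i.d. vectors

$$X_i=(\delta_i,T_i,Z_i),\qquad \delta_i=I\{Y_i\le T_i\}.\tag{1.2}$$

The error $\varepsilon_i$ is independent of $(T_i,Z_i)$. Neither its distribution function $F$ nor the conditional density $g(t|z)$ of $T_i$ given $Z_i$ is known.

Root-$n$ estimators in this model and its binary choice version were developed by Han (1987), Sherman (1993) and Klein and Spady (1993), and more recently by Groeneboom and Hendrickx (2018). Li and Zhang (1998) showed that very little smoothness is required. Their Theorem 2.1 imposes none on $F$ and allows $g(\cdot|z)$ to be Hölder of any order $\alpha>0$. Their estimating function is a $U$-statistic which compares each observation with its near neighbours anywhere in the sample, so it draws on stored data. We ask how far this can be improved. Can the same rate be reached by updating a few running quantities, as it can in smooth parametric models?

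Lower bounds on memory are known for high-dimensional parameters [Steinhardt and Duchi (2015), Raz (2016), Sharan, Sidford and Valiant (2019)] and for a whole regression curve [Quan and Lin (2024)]. The closest work to ours in method is that of Diakonikolas, Gouleakis, Kane and Rao (2019) on testing discrete distributions. Berg, Ordentlich and Shayevitz (2024) survey the area. We know of no earlier polynomial lower bound on the memory needed for root-$n$ estimation of a scalar coefficient in a regular semiparametric model.

In this paper we find the trade-off between memory and accuracy for one-pass estimators, up to logarithms and under (2.2) and (2.3) below. For $\alpha<1/2$, the conclusion of Li and Zhang cannot be obtained with subpolynomial memory. For $\alpha\ge1/2$, a recursive form of their method attains the root-$n$ rate with $O(\log^4n)$ bits.

## 2. Estimation of $\beta$ with limited memory

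An *$m$-bit estimator* has the form

$$S_i=\Phi_i(S_{i-1},X_i,\omega),\quad 1\le i\le n,\qquad \hat\beta_n=\Phi(S_n,\omega),\tag{2.1}$$

where the states $S_i$ lie in a set with at most $2^m$ elements and $S_0$ is fixed. The random element $\omega$ is independent of the data. The maps are arbitrary measurable functions and may depend on $n$. There is no charge for computation, randomness or the time index. We count bits because a single exact real number could encode the whole sample.

Fix $p$, $0<\alpha\le1$ and $M_0\ge1$. Let $\mathcal P_\alpha$ be the class of models (1.1)–(1.2) such that

$$\|\beta\|\le1,\quad\|Z\|\le1,\quad g(t|z)\le M_0,\quad |g(t|z)-g(t'|z)|\le M_0|t-t'|^\alpha,\tag{2.2}$$

$$\operatorname{Cov}(Z)\ge \mathrm{Id}/M_0,\quad g(t|z)\ge1/M_0\ \text{ for }|t|\le5,\quad F(2)-F(-2)\ge1/M_0.\tag{2.3}$$

Apart from normalization and the bound on $\beta$, (2.2) is condition (2.6) of Li and Zhang. Condition (2.3) makes $\beta$ identifiable uniformly over the class. The function $F$ may have jumps.

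### 2.1. *A recursive method*

Write $T_b=T-b^\top Z$. Let $\varphi$ range over the orthonormal Haar basis of $L_2[-4,4]$, extended by zero. For $k=1,2,4,\dots$, *level $k$* consists of the $k$ wavelets with supports of length $8/k$. The constant function forms one more level, with $k=1$. Put

$$c_\varphi(b)=E[\varphi(T_b)]\,E[\delta Z\varphi(T_b)]-E[\delta\varphi(T_b)]\,E[Z\varphi(T_b)].\tag{2.4}$$

Let $K$ be a power of two, and divide $[-4,4]$ into cells of length $a=8/K$. The sum of (2.4) over the first $K$ basis functions is

$$\xi_K(b)=\frac1{2a}E\big[(\delta_1-\delta_2)(Z_1-Z_2)\,I\{T_{1,b},T_{2,b}\text{ lie in one cell}\}\big].\tag{2.5}$$

This is a second-order analogue of the mean of the Li–Zhang estimating function. Series expansions of quadratic functionals are classical; see Laurent (1996). Their use here is that the terms can be estimated a few at a time.

Given $b$, an integer $\ell$ and a batch of $N\ge2K$ observations, treat all levels in parallel. Split level $k$ into $\lceil k/\ell\rceil$ groups of at most $\ell$ functions. Give each group in turn two consecutive segments of the batch, each of length $N_k=\lfloor N/(2\lceil k/\ell\rceil)\rfloor$. In each product in (2.4), estimate the first factor by an average over the first segment and the second factor by an average over the second. Add the results to a running total and erase the averages. The final total $\hat\xi(b)$ is unbiased for $\xi_K(b)$.

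With a sufficiently large constant $C_0=C_0(p)$, set

$$q=\min\{m/(C_0\log^4n),\sqrt n\},\qquad \ell=\lceil q\log^2n\rceil,\qquad R=\lceil\log^2n\rceil.$$

Let $K$ be the largest power of two not exceeding $(nq)^{1/3}$. Take consecutive batches of sizes $\lfloor n/(R-r+2)^2\rfloor$, $1\le r\le R$, and define

$$b_0=0,\qquad b_r=\Pi\{b_{r-1}-\hat\xi(b_{r-1})/(4M_0^8)\},\qquad\hat\beta_n=b_R.\tag{2.6}$$

Step $r$ uses batch $r$, and $\Pi$ is the projection on the unit ball. Stored numbers are rounded toward zero to multiples of $n^{-5}$.

**THEOREM 2.1.** *There are $C$ and $n_0$, depending only on $(p,\alpha,M_0)$, such that for $n\ge n_0$ and $m\ge C_0\log^4n$, (2.6) is an $m$-bit estimator and*

$$\sup_{\mathcal P_\alpha}\big(E\|\hat\beta_n-\beta\|^2\big)^{1/2}\le C\Big\{n^{-1/2}+\Big(\frac{nm}{\log^4n}\Big)^{-(1+\alpha)/3}\Big\}.$$

The proof occupies Section 3. The estimator does not use the value of $\alpha$.

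### 2.2. *A lower bound*

Let $\Lambda(t)=1/(1+e^{-t})$. For $s\ge1$, let $\mathcal P_{\alpha,s}$ consist of the models in $\mathcal P_\alpha$ with $\|F-\Lambda\|_{C^s}\le1$, where $\|\cdot\|_{C^s}$ is the Hölder norm on $\mathbb R$.

**THEOREM 2.2.** *Let $s\ge1$, and let $M_0$ exceed a constant depending only on $p$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $m\ge1$, every $m$-bit estimator satisfies*

$$\sup_{\mathcal P_{\alpha,s}}P\Big\{\|\hat\beta_n-\beta\|\ge c\big[n^{-1/2}+(nm\log^3n)^{-(s+\alpha)/(2s+1)}\big]\Big\}\ge\frac38.$$

The case $s=1$ matches Theorem 2.1 up to logarithms. For $\alpha<1/2$, the memory required for uniform root-$n$ consistency over $\mathcal P_\alpha$ therefore lies between constant multiples of

$$n^{(1-2\alpha)/(2+2\alpha)}/\log^3n\qquad\text{and}\qquad n^{(1-2\alpha)/(2+2\alpha)}\log^4n.$$

No finite amount of smoothness of $F$ moves the threshold, since $(s+\alpha)/(2s+1)<1/2$ exactly when $\alpha<1/2$.

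### 2.3. *Failure at a fixed model*

The results of Li and Zhang concern a model that does not vary with $n$. The obstruction is present in that setting too.

Let $p=1$ and $Z\in\{-1,1\}$. Let $\mathcal C_\alpha$ be the set of models $\theta=(\beta,\gamma_{-1},\gamma_1,H)$ in which $(T,Z)$ has joint density $\Lambda'(t)\gamma_z(t)/2$, $F=\Lambda\circ H$, and

$$\begin{gathered}|\beta|\le1,\qquad \tfrac12\le\gamma_z\le2,\qquad|\gamma_z(t)-\gamma_z(t')|\le|t-t'|^\alpha,\\ |H(0)|\le1,\qquad \tfrac12\le\frac{H(t)-H(t')}{t-t'}\le2.\end{gathered}\tag{2.7}$$

By the Arzelà–Ascoli theorem, $\mathcal C_\alpha$ is a compact metrizable space under locally uniform convergence. It lies in $\mathcal P_\alpha$ when $M_0$ exceeds an absolute constant. Each member has strictly increasing $F$ and $\operatorname{Var}(Z|T_b)>0$ for all $b$. Hence Theorem 2.1 of Li and Zhang, with constant weight function, gives a root-$n$ asymptotically normal estimator at every point of $\mathcal C_\alpha$.

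**THEOREM 2.3.** *Let $\alpha<1/2$ and $1\le m_n=o(n^{(1-2\alpha)/(2+2\alpha)}/\log^3n)$. For any sequence of $m_n$-bit estimators, the set of $\theta\in\mathcal C_\alpha$ at which $\sqrt n(\hat\beta_n-\beta)=O_P(1)$ is of first category. In particular, root-$n$ consistency fails at a dense set of fixed models.*

Section 4 contains the proofs of Theorems 2.2 and 2.3.

### 2.4. *Remarks*

The restriction $\alpha>1/2$ is implicit in the bandwidth conditions of Li and Zhang's efficiency theorem. It is the requirement that the bias $a^{1+\alpha}$ be $o(n^{-1/2})$ for some $a\gtrsim n^{-1/3}$. Theorem 2.2 shows that the same comparison binds every estimator with polylogarithmic memory. Up to logarithms, the best rate for such estimators runs from $n^{-1/2}$ at $\alpha=1/2$ to $n^{-1/3}$ as $\alpha\to0$.

The cost comes from not knowing the design, although the design is ancillary. If $g$ is known, replace $\varphi(T_b)$ in (2.4) by $\varphi(T_b)/g(T|Z)$, a weighting used by Lewbel (2000), and keep only the constant $\varphi$. The resulting function is (3.1) below with $g_1=g_2=1$. The proof of Theorem 2.1 then gives the root-$n$ rate with $O(\log n)$ bits for every $\alpha$.

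Our results concern a single pass through the data. We do not determine the exact logarithmic factors or the best asymptotic variance, and we do not claim that Theorem 2.2 is sharp for $s>1$.

## 3. Proof of Theorem 2.1

In this section $C$ depends only on $(p,\alpha,M_0)$. Since $\mathcal P_\alpha\subset\mathcal P_{1/2}$ for $\alpha>1/2$, we may assume $\alpha\le1/2$. Put

$$d_i=(b-\beta)^\top Z_i,\qquad F_i(t)=F(t+d_i),\qquad g_i(t)=g(t+b^\top Z_i|Z_i),$$

$$\xi(b)=\tfrac12E\Big[(Z_1-Z_2)\int_{-4}^4(F_1-F_2)g_1g_2\,dt\Big].\tag{3.1}$$

### 3.1. *Convergence via bounds for the estimating function*

**THEOREM 3.1.** *For models in $\mathcal P_\alpha$ with $\alpha\le1/2$, and for $\|b\|\le1$ and $N\ge2K\ge4$,*

$$(b-\beta)^\top\xi(b)\ge M_0^{-4}\|b-\beta\|^2,\qquad\|\xi(b)\|\le2M_0^2\|b-\beta\|,\tag{3.2}$$

$$\|\xi_K(b)-\xi(b)\|\le CK^{-\alpha}(K^{-1}+\|b-\beta\|),\tag{3.3}$$

$$\big(E\|\hat\xi(b)-\xi_K(b)\|^2\big)^{1/2}\le C\Big\{\frac1{\sqrt N}+\frac{K^{1/2-\alpha}\log K}{\sqrt{N\ell}}+\frac{K^{3/2}}{N\ell}\Big\}.\tag{3.4}$$

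PROOF OF THEOREM 2.1. The procedure holds $O(\ell\log K)$ numbers, each of $O(\log n)$ bits. This is $O(q\log^4n)$ bits, which is at most $m$ when $C_0$ is large. Given the stored value of $b_{r-1}$, rounding changes step $r$ by $O(1/n)$.

Let $\rho=n^{-1/2}+K^{-1-\alpha}$. We have $K\le\sqrt n$, so every batch has $N\ge2K$ for large $n$. Since $n\ell\ge K^3\log^2n$ and $\alpha\le1/2$, the right side of (3.4) is at most $C\rho n/N$. By (3.2), there is $\kappa=\kappa(M_0)>0$ such that

$$\|b-\beta-\xi(b)/(4M_0^8)\|\le(1-2\kappa)\|b-\beta\|.$$

Write $e_r=(E\|b_r-\beta\|^2)^{1/2}$. Batch $r$ is independent of $b_{r-1}$, and $K\to\infty$. Thus (3.3) and (3.4) give, for large $n$,

$$e_r\le(1-\kappa)e_{r-1}+C\rho(R-r+2)^2.$$

It follows that $e_R\le(1-\kappa)^R+C\rho\sum_{j\ge0}(1-\kappa)^j(j+2)^2\le C\rho$. $\square$

### 3.2. *Proof of Theorem 3.1*

The arguments for (3.2) and (3.3) adapt those for (2.1) and (3.13) of Li and Zhang. The function $F_1-F_2$ has the sign of $d_1-d_2$, and

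$$\int_{-4}^4(F_1-F_2)\,dt=\int_{d_2}^{d_1}\{F(x+4)-F(x-4)\}\,dx.$$

As $|d_i|\le2$, the last integrand lies in $[1/M_0,1]$. Also $M_0^{-2}\le g_1g_2\le M_0^2$ on $[-4,4]$, and $E(d_1-d_2)^2\ge2\|b-\beta\|^2/M_0$. These facts give (3.2).

By (2.5), $\xi_K(b)$ is obtained from (3.1) by replacing the integral with

$$a^{-1}\sum_{\text{cells }J}\int_J\int_J\{F_1(t')-F_2(t)\}g_1(t')g_2(t)\,dt'\,dt.$$

The two expressions coincide if $g_1$ and $g_2$ are replaced on each cell by their values at its left endpoint. This replacement changes their product by at most $Ca^\alpha$. For $t,t'$ in one cell and $D=a+\|b-\beta\|$,

$$|F_1(t')-F_2(t)|\le F(t+D)-F(t-D),$$

and the right side has integral $2D$ over $\mathbb R$. This proves (3.3).

For (3.4), let $V$ be $1$, $\delta$, or a coordinate of $Z$ or $\delta Z$. Given $Z_1$, the oscillation of $g_1$ or $F_1g_1$ on the support of a wavelet of level $k$ is at most $C(k^{-\alpha}+\Delta_\varphi)$. Here $\Delta_\varphi$ is the increment of $F_1$ on that support, and these increments sum to at most one. By Jensen's inequality,

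$$\sum_{\varphi\in\text{level }k}\{E V\varphi(T_b)\}^2\le Ck^{-1}(k^{1-2\alpha}+1)\le Ck^{-2\alpha}.\tag{3.5}$$

The bound is trivial for the constant function.

Each coordinate of the contribution of one group is a difference of two inner products $\hat x^\top\hat y$, where $\hat x$ and $\hat y$ are independent vectors of averages. Their covariance matrices are at most $(M_0/N_k)\mathrm{Id}$, by orthonormality and the bound on $g$. For a group of $j$ functions, therefore,

$$\operatorname{Var}(\hat x^\top\hat y)\le\frac{M_0}{N_k}\big(\|E\hat x\|^2+\|E\hat y\|^2\big)+\frac{jM_0^2}{N_k^2}.$$

Groups within a level use disjoint data, and $N_k\ge N/\{4(1+k/\ell)\}$. By (3.5), level $k$ has standard deviation at most

$$C\big\{k^{-\alpha}\sqrt{(1+k/\ell)/N}+\sqrt k\,(1+k/\ell)/N\big\}.$$

Summing over the levels and using $K\le N$ gives (3.4). $\square$

## 4. Proofs of Theorems 2.2 and 2.3

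Both theorems follow from a lower bound near a smooth model.

### 4.1. *A local lower bound*

Call $\theta\in\mathcal C_\alpha$ *smooth* if $\gamma_{\pm1}$ and $H$ have bounded derivatives of every positive order, and (2.7) still holds when all its constants are slightly tightened. An example is $\theta_0=(0,1,1,\mathrm{id})$. Smooth models are dense: take a convex combination with $\theta_0$, mollify on a sufficiently small scale, and renormalize the density.

**THEOREM 4.1.** *Let $\theta_*$ be smooth, with coefficient $\beta_*$ and error distribution $F_*$, and let $s\ge1$. There is $c>0$ with the following property. For every neighbourhood of $\theta_*$ in $\mathcal C_\alpha$, all sufficiently large $n$, all $1\le m\le\sqrt n$ and every $m$-bit estimator, some $\theta$ in the neighbourhood satisfies $\|F-F_*\|_{C^s}\le1$ and*

$$P_\theta\big\{|\hat\beta_n-\beta|\ge c(nm\log^3n)^{-(s+\alpha)/(2s+1)}\big\}\ge3/8.$$

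PROOF OF THEOREM 2.2. Let $p=1$. Changing the coefficient of $\theta_0$ to $n^{-1/2}$ gives Kullback–Leibler divergence at most $1/8$ for the whole sample. By Pinsker's inequality, an error of at least $n^{-1/2}/2$ has probability at least $3/8$ at one of these two models. This settles the case $m>\sqrt n$, since $(s+\alpha)/(2s+1)\ge1/3$. For $m\le\sqrt n$, use the larger of this bound and that of Theorem 4.1 at $\theta_0$.

For $p>1$, append $p-1$ independent fair signs to $Z$ and divide by $\sqrt p$. The coefficient becomes $(\sqrt p\,\beta,0,\dots,0)$, and the model is in $\mathcal P_\alpha$ when $\theta$ is near $\theta_0$. The added signs can be included in $\omega$, so the bound carries over. $\square$

PROOF OF THEOREM 2.3. Every point of root-$n$ consistency lies in one of the sets

$$E_N=\big\{\theta:P_\theta(\sqrt n|\hat\beta_n-\beta|>N)\le1/4\text{ for all }n\ge N\big\},\qquad N=1,2,\dots.$$

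The law of $X_1$ is continuous in total variation as a function of $\theta$. Together with Fatou's lemma, this shows that $E_N$ is closed. By Theorem 4.1 with $s=1$, no smooth model is an interior point of $E_N$. Hence $E_N$ is nowhere dense. The last assertion follows from Baire's theorem. $\square$

### 4.2. *Proof of Theorem 4.1*

We compare a small change in $\beta$ with a rapid oscillation of $F$ that is matched to an oscillation of the design. Matched random perturbations of this kind were used, without memory restrictions, by Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

Let $k$ be the smallest power of two with $k^{2s+1}\ge nm\log^3n$. For large $n$ we have $8\le k\le n$. Set

$$A=\epsilon k^{-\alpha},\qquad B=\epsilon k^{-s},\qquad h=AB,$$

where $\epsilon\in(0,1)$ is a small constant. From now on $C$ may depend on $(\theta_*,s,\alpha)$, but not on $\epsilon$, $m$ or $n$.

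STEP 1. *The two families.* Let $W=T-\beta_*Z$. Under $\theta_*$, let $G$ be the distribution function of $W$, and put $\pi(x)=E[Z|W=x]$ and $\tilde Z=Z-\pi(W)$. Both $G$ and $\pi$ have bounded derivatives of all orders. For $1\le j\le k$, *cell $j$* is the set $\{x:j-1<kG(x)\le j\}$.

Fix a $C^\infty$ function $\vartheta$ on $[0,1]$ that equals $0$ near $0$ and $\pi/2$ near $1$ (here $\pi$ is the usual constant). For $\eta\in\{-1,1\}^{\{0,\dots,k\}}$, define on cell $j$

$$u(x)=\eta_{j-1}\cos\vartheta_x+\eta_j\sin\vartheta_x,\qquad\vartheta_x=\vartheta(kG(x)-j+1).$$

Then $u$ is $C^\infty$, $|u^{(r)}|\le C_rk^r$, and

$$u^2-1=\eta_{j-1}\eta_j\sin2\vartheta_x\quad\text{on cell }j.\tag{4.1}$$

Multiply the design density of $\theta_*$ by $1+Au(W)\tilde Z$. This leaves the law of $W$ unchanged. Since $Z=\pm1$, we can write

$$\mu:=F_*(W-hZ)=\bar F(W)+h\,d(W)\tilde Z,$$

where

$$\bar F(x)=\sum_{z=\pm1}\frac{1+z\pi(x)}2F_*(x-hz),\qquad d(x)=\frac{F_*(x-h)-F_*(x+h)}{2h}.$$

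Using the perturbed design in both cases, define

$$P_\eta:\ (\beta,F)=(\beta_*+h,\,F_*),\qquad Q_\eta:\ (\beta,F)=(\beta_*,\,F_\eta),\quad F_\eta=\bar F+Bdu.$$

We check that these models are admissible. The change in $\gamma_z$ is bounded by $CA$ and has derivative bounded by $CAk$. Its Hölder seminorm is therefore at most $C\epsilon$.

Next put $v=F_*(1-F_*)$. We have $|F_*^{(r)}|\le C_rv$ for $r\ge1$, and $|(\log v)'|\le2$. Consequently,

$$|(F_\eta-F_*)^{(r)}|\le C_rBk^rv,\qquad r\ge0.$$

Since $Bk\le\epsilon$, the difference $\Lambda^{-1}(F_\eta)-\Lambda^{-1}(F_*)$ is bounded by $CB$ and has derivative bounded by $C\epsilon$. Interpolation gives $\|F_\eta-F_*\|_{C^s}\le C\epsilon$. Thus, for small $\epsilon$ and large $n$, both families lie in $\mathcal C_\alpha$ and obey the required $C^s$ bound. They converge to $\theta_*$ uniformly in $\eta$ and $m$.

STEP 2. *Splitting an observation.* Let $U$ be the law of $X$ with the design of $\theta_*$ and $P(\delta=1|T,Z)=\mu$. The variable

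$$\tilde\delta=\frac{d(W)(\delta-\mu)}{\mu(1-\mu)}$$

is bounded by $C$, and under $U$ it has mean zero given $(W,Z)$. Since $F_\eta(W)-\mu=Bd\,(u-A\tilde Z)$, the densities with respect to $U$ are

$$\frac{dP_\eta}{dU}=1+Au\tilde Z,\qquad\frac{dQ_\eta}{dU}=1+Au\tilde Z+B\psi_\eta,$$

where

$$\psi_\eta=\tilde\delta\,(1+Au\tilde Z)(u-A\tilde Z)=\tilde\delta\,\big\{(1-A^2\tilde Z^2)u+A\tilde Z(u^2-1)\big\}.\tag{4.2}$$

We may therefore generate $X_i$ by letting a fair coin choose between two independent draws $X_i'$ and $X_i''$:

- $X_i'$ has density $1+2Au\tilde Z$ under both $P_\eta$ and $Q_\eta$;
- $X_i''$ has density $1$ under $P_\eta$, and $1+2B\psi_\eta$ under $Q_\eta$.

These are probability densities with respect to $U$ when $\epsilon$ is small. Let $O_i$ consist of the coin and $X_i'$. Fix $\omega$. Then $S_i$ is a function of $(S_{i-1},O_i,X_i'')$.

The next lemma is the main point. A sum of $k$ scores has variance of order $k$. The lemma says that the memory retains only $O(m\log^3k)$ of this variance, even for an observer who is told $\eta$ afterwards.

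**LEMMA 4.1.** *Let $\eta$ be uniformly distributed, and let the state $\sigma$ have any joint law with $\eta$. Starting from $\sigma$, run any $k$ consecutive steps of (2.1) on fresh draws generated as under $P_\eta$. Let $\sigma'$ be the final state. Then*

$$E\Big(E\Big[\sum_{i=1}^k\psi_\eta(X_i'')\,\Big|\,\eta,\sigma,\sigma'\Big]\Big)^2\le Cm\log^3k.$$

We prove the lemma in Section 4.4.

STEP 3. *Adding the blocks.* Let $\eta$ be uniform. Divide the observations into at most $2n/k$ blocks of length $k$, completing the last block with observations that the estimator ignores. Given $\eta$, the likelihood ratio of the draws in one block is

$$L=\prod_i\{1+2B\psi_\eta(X_i'')\}=1+2B\sum_i\psi_\eta(X_i'')+L_2.$$

By orthogonality of the terms in the product, and since $kB\le1$,

$$E_{P_\eta}L_2^2\le\sum_{r\ge2}\binom kr(CB^2)^r\le Ck^2B^4\le CB^2.$$

Given $\eta$ and the state $\sigma$ at the start of a block, the likelihood ratio of its final state $\sigma'$ is $E_P[L|\eta,\sigma,\sigma']$. Apply Lemma 4.1 with the law that $(\eta,\sigma)$ has under $Q$. It shows that the conditional chi-square divergence for $\sigma'$ has mean at most $CB^2m\log^3k$.

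The Kullback–Leibler divergence is bounded by the chi-square divergence. The chain rule along the block boundaries now gives

$$\mathrm{KL}\big(Q^{(\eta,S_n)}\,\|\,P^{(\eta,S_n)}\big)\le C\frac nkB^2m\log^3k\le C\epsilon^2\le\frac18$$

for small $\epsilon$. The total variation distance is therefore at most $1/4$.

The coefficients of the two families differ by $h$. Hence the probabilities of $\{|\hat\beta_n-\beta|\ge h/2\}$ under the two mixtures sum to at least $3/4$. This remains true after averaging over $\omega$, so the probability is at least $3/8$ at some model in one of the families. Finally, $h=\epsilon^2k^{-(s+\alpha)}$ has the required order. $\square$

### 4.3. *Two inequalities*

Call a random vector $\zeta$ *$\nu$-subgaussian* if $E\exp(c^\top\zeta)\le\exp(\nu\|c\|^2/2)$ for all vectors $c$. Part (i) below is familiar from estimation under communication constraints; see Barnes, Han and Özgür (2020). Part (ii) uses Gaussian linearization as in Hsu, Kakade and Zhang (2012).

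**LEMMA 4.2.** *Let $\zeta$ be $\nu$-subgaussian, and let $\sigma$ be any random variable with at most $2^m$ values.*

(i) $E\|E[\zeta|\sigma]\|^2\le2\nu m$.

(ii) *If the nonrandom matrices $\Gamma_x$ satisfy $0\le\Gamma_x\le\mathrm{Id}$ and $\operatorname{trace}\Gamma_x\le\tau$, then $E\zeta^\top\Gamma_\sigma\zeta\le4\nu(m+\tau)$.*

PROOF. Let $\mu_x=E[\zeta|\sigma=x]$. Jensen's inequality gives $P(\sigma=x)\exp(c^\top\mu_x)\le\exp(\nu\|c\|^2/2)$. Taking $c=\mu_x/\nu$ yields $\|\mu_x\|^2\le-2\nu\log P(\sigma=x)$. Averaging over $x$ proves (i).

For a standard normal vector $N$ independent of $\zeta$,

$$E\exp\frac{\zeta^\top\Gamma_x\zeta}{4\nu}=E\exp\frac{N^\top\Gamma_x^{1/2}\zeta}{\sqrt{2\nu}}\le\det(\mathrm{Id}-\Gamma_x/2)^{-1/2}\le e^{\tau/2}.$$

Sum over $x$ and apply Jensen's inequality to obtain (ii). $\square$

### 4.4. *Proof of Lemma 4.1*

An $m$-bit state carries little information about a typical coordinate of $\eta$, a fact used by Diakonikolas et al. (2019). That fact alone is not enough here. The draws $X_i'$ keep disclosing $\eta$ under both hypotheses, with amplitude $A\gg B$. We shall replace the score by a weighted sum over the cells where nothing is disclosed, and bound the error of this replacement on each time scale.

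Let $J_i'$ and $J_i''$ be the cells of the two draws at time $i$. These labels are independent, uniform on $\{1,\dots,k\}$, and independent of $(\eta,\sigma)$. By (4.1) and (4.2), $\psi_\eta(X_i'')$ is a sum of three terms of the form $\chi_{J_i''}e_i$, with

$$\chi_j=\eta_{j-1},\qquad\chi_j=\eta_j\qquad\text{or}\qquad\chi_j=\eta_{j-1}\eta_j.$$

In each case $e_i$ is a function of $X_i''$ alone, is bounded by $C$, and has mean zero given the design variables of $X_i''$. It suffices to treat one of the three terms.

For an interval of times $I\subset I_0=\{1,\dots,k\}$, let $\sigma_I^-$ and $\sigma_I^+$ be the states just before and just after $I$. Write $\|D\|_I$ for the $L_2$ norm of $E[D|\eta,\sigma_I^-,\sigma_I^+]$. Conditioning on more variables can only increase this norm. Define vectors $V^I,w^I\in\mathbb R^k$ by

$$V_j^I=\sum_{i\in I:\,J_i''=j}e_i,\qquad w_j^I=\frac{\mathbf 1\{|J_i'-j|>1\text{ for all }i\in I\}}{P\{|J_i'-j|>1\text{ for all }i\in I\}}.$$

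STEP 1. *Properties of $V^I$ and $w^I$.* The vector $V^I$ is independent of $\eta$, the $O_i$ and everything before $I$, taken jointly. It has mean zero. If $S$ is a function of $(X_i'')_{i\in I}$ with at most $2^m$ values, then

$$EV^I(V^I)^\top\le C\frac{|I|}k\mathrm{Id},\qquad E\|E[V^I|S]\|^2\le Cm\log k.\tag{4.3}$$

The first bound is immediate. For the second, condition also on the design variables of the $X_i''$. By Hoeffding's lemma, $V^I$ is then $CN_*$-subgaussian, where $N_*$ is the largest number of these draws in one cell. Since $Ee^{N_*}\le ke^{e-1}$, we have $EN_*\le C\log k$. Now apply Lemma 4.2(i).

The vector $w^I$ is independent of $\eta$ and everything before $I$. Its coordinates have mean one and are at most $(1-3/k)^{-k}\le43$. Moreover,

$$\operatorname{Var}(c^\top w^I)\le C\frac{|I|}k\|c\|^2,\qquad w^I-1\text{ is $C$-subgaussian}.\tag{4.4}$$

Resampling one label changes $c^\top w^I$ by an amount whose mean square is at most $C\|c\|^2/k$. The variance bound thus follows from the Efron–Stein inequality.

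For the second assertion, split the indices $j$ into six classes according to $j\bmod3$ and the sign of $c_j$. Within a class, the $c_jw_j^I$ are functions of disjoint sets of multinomial counts, all monotone in the same direction. Multinomial counts are negatively associated [Joag-Dev and Proschan (1983)]. The moment generating function of the sum over a class is therefore at most the product of the individual ones. Hoeffding's lemma, followed by Hölder's inequality over the six classes, completes the proof of (4.4).

STEP 2. *Cells where nothing is disclosed.* Put $D(I)=\sum_j\chi_jw_j^IV_j^I$. We claim that

$$\|D(I_0)\|_{I_0}^2\le Cm\log k.\tag{4.5}$$

Let $O=(O_1,\dots,O_k)$ and $\zeta=(\chi_jw_j^{I_0})_{j\le k}$. The likelihood of $O$ involves only the signs $\eta_{J_i'-1}$ and $\eta_{J_i'}$. If $w_j^{I_0}\ne0$, neither $\eta_{j-1}$ nor $\eta_j$ is among them. Given $O$, the corresponding $\chi_j$ are thus independent fair signs. For $\chi_j=\eta_{j-1}\eta_j$, this holds because the edges of a path contain no cycle. Hence $\zeta$ is $C$-subgaussian given $O$.

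The draws $X_i''$ are independent of $(\eta,\sigma,O)$, and $\sigma'$ is a function of these draws and $(\sigma,O)$. Therefore

$$\bar V=E[V^{I_0}|\eta,\sigma,O,\sigma']$$

is a function of $(\sigma,O,\sigma')$, and it is independent of $\eta$ given $(\sigma,O)$. Let $\Gamma_{\sigma,O}=E[\bar V\bar V^\top|\sigma,O]$. By (4.3), $\Gamma_{\sigma,O}\le C\,\mathrm{Id}$ and $\operatorname{trace}\Gamma_{\sigma,O}\le Cm\log k$ for every value of $(\sigma,O)$. Lemma 4.2(ii), applied conditionally on $O$ after rescaling, gives

$$\|D(I_0)\|_{I_0}^2\le E(\zeta^\top\bar V)^2=E\zeta^\top\Gamma_{\sigma,O}\zeta\le Cm\log k.$$

STEP 3. *One dyadic interval.* For a dyadic interval $I$ with first half $I_1$ and second half $I_2$, put $\Delta(I)=D(I)-D(I_1)-D(I_2)$. For a singleton, put $\Delta(\{i\})=D(\{i\})-\chi_{J_i''}e_i$. Then

$$\sum_{i=1}^k\chi_{J_i''}e_i=D(I_0)-\sum_{I\text{ dyadic}}\Delta(I).\tag{4.6}$$

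We show that

$$\|\Delta(I)\|_I^2\le C\frac{|I|}k\,m\log k.\tag{4.7}$$

For a singleton, $E\Delta(I)^2\le C/k$ by (4.4). Otherwise $w_j^I=w_j^{I_1}w_j^{I_2}$, so that $\Delta(I)=\Delta_1+\Delta_2$ with

$$\Delta_1=\sum_j\chi_jw_j^{I_1}(w_j^{I_2}-1)V_j^{I_1},\qquad\Delta_2=\sum_j\chi_jw_j^{I_2}(w_j^{I_1}-1)V_j^{I_2}.$$

Let $S$ be the state between the halves. The final state $\sigma_I^+$ is determined by $S$ and the draws and coins in $I_2$. Given $\eta$, those draws and coins are independent of everything earlier.

For $\Delta_1$, condition on $\eta$, $\sigma_I^-$, $S$, the $O_i$ with $i\in I_1$, and all draws and coins in $I_2$. This replaces $V^{I_1}$ by

$$\bar V=E[V^{I_1}|\eta,\sigma_I^-,S,(O_i)_{i\in I_1}].$$

By (4.3), $E\|\bar V\|^2\le Cm\log k$. The vector $w^{I_2}$ is independent of $(\chi,w^{I_1},\bar V)$. The variance bound in (4.4) therefore gives $\|\Delta_1\|_I^2\le C(|I|/k)m\log k$.

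For $\Delta_2$, condition on $\eta$, $\sigma_I^-$, $S$, and all draws and coins in $I_2$. This replaces $w^{I_1}-1$ by

$$\bar w=E[w^{I_1}-1|\eta,\sigma_I^-,S].$$

By (4.4) and Lemma 4.2(i), applied given $(\eta,\sigma_I^-)$, we have $E\|\bar w\|^2\le Cm$. The vector $V^{I_2}$ is independent of $(\chi,w^{I_2},\bar w)$. The first bound in (4.3) gives $\|\Delta_2\|_I^2\le C(|I|/k)m$. This proves (4.7).

STEP 4. *Summation.* Consider all dyadic intervals of one length $r$, and condition on $\eta$ and all their boundary states. Given $\eta$, the draws in different intervals are independent, and later states depend on an interval only through its final state. The conditional mean of $\Delta(I)$ is therefore $E[\Delta(I)|\eta,\sigma_I^-,\sigma_I^+]$.

Moreover, $\Delta(I)$ has mean zero given $\eta$ and everything before $I$, because it is linear in the $e_i$, $i\in I$. These conditional means are thus martingale differences. By (4.7),

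$$\Big\|\sum_{|I|=r}\Delta(I)\Big\|_{I_0}^2\le\sum_{|I|=r}\|\Delta(I)\|_I^2\le Cm\log k.$$

There are $1+\log_2k$ lengths $r$. The lemma follows from (4.5), (4.6) and the triangle inequality. $\square$
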